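# Cover First, Intersect Later: Learning Locally Redundant Nonlinear Latent Models in Polynomial Time at a Near-Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Data governed by many latent variables has a large intrinsic dimension, and learning its geometry can require exponentially many samples. Feature partitioning avoids this when the features split into disjoint low-dimensional groups. We study data without such a split. Each of $D$ features is an unknown $C^\beta$ function, $\beta\ge2$, of an unknown set of at most $s$ scalar latent variables. No two features need to share a support, and none needs to depend on a single variable. The latent variables may be dependent, provided that their low-order marginal densities are bounded above and below.

We make two structural assumptions, both with fixed margins. The features are nondegenerate, and every latent variable is the only one common to a few small redundant feature sets, each of which determines it. We give a polynomial-time algorithm that takes $N\ge C\log D$ samples, with entries perturbed by at most a small $\delta$. It finds the number of latent variables and all supports exactly. It also estimates the variables and the functions, up to a reparametrization of each variable, with error $O((\log(ND)/N)^{\beta/s}+\delta)$. For $s\ge2$ this is optimal up to the logarithm, even for an estimator that observes the latent variables.

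## 1 Introduction

Embedding methods learn the geometry of a dataset from nearby samples. When the data is governed by $n$ latent variables, such neighbors appear only once the sample size $N$ is exponential in $n$. Accordingly, the best accuracy for estimating a general $n$-dimensional $C^\beta$ manifold is about $N^{-\beta/n}$ (Aamari & Levrard, 2019).

Peterfreund et al. (2025) observed that subsets of features can be low-dimensional even when the full data is not. They partition the features using a Laplacian score that reflects intrinsic dimension, and embed each part separately. Their analysis concerns groups that are random linear images of one private variable and one shared variable. For two groups, they show that a limiting form of their objective is minimized by the true partition.

Many datasets have no such partition. The receptive fields of neighboring pixels overlap, and a gene can respond to its own combination of programs. As a simple case, place a latent variable on every vertex of a graph and a feature on every edge. Each feature depends on two variables, but no two features depend on the same pair. We ask whether low-dimensional feature subsets still reveal the whole latent structure, and at what cost.

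Our approach is to cover the features by small overlapping sets whose dimension does not drop when a feature is removed. We call these sets *views*. We recover latent variables by intersecting views, and then refine them by convex programming. We prove three results.

1. For latent variables on manifolds, under regularity and nondegeneracy conditions, $O(\log D)$ nearly noiseless samples reveal all views and how they overlap. They also give the geometry of every shared variable that the views determine (Theorem 1).
2. Suppose also that the variables are scalar, the features are smooth, and each variable is isolated and determined by a few views. Then the entire map from latent variables to features is learned in polynomial time with error $O((\log(ND)/N)^{\beta/s}+\delta)$ (Theorem 2).
3. For $s\ge2$, this rate cannot be improved beyond the logarithm (Theorem 3).

The exponent involves only $s$, the number of variables behind one feature. This is not what embedding the views would suggest. In one graph example of Section 4, the views are four-dimensional and their unions are seven-dimensional, yet the rate is that of a surface.

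**Related work.** Sparse dependence is known to make nonlinear latent models identifiable (Zheng et al., 2022; 2026a). Those results describe population-level solutions of nonconvex problems. Zheng et al. (2026b) add a stability bound, starting from a representation that is already correct up to a linear map. Another line of work assumes *anchor* features, which depend on a single variable (Bing et al., 2020; Moran et al., 2022). Kim & Zhou (2026) recover the supports from finite samples, given anchors and a gap in pairwise dependence. Unlike ours, these anchor-based models allow noise of constant size. Chae et al. (2023) obtain structure-dependent rates for estimating a distribution, by maximizing a likelihood over deep networks. To our knowledge, no earlier polynomial-time method attains a near-minimax rate for a nonparametric model with unknown overlapping supports, dependent variables and no anchors.

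We borrow several ideas. Searching for feature sets of low intrinsic dimension comes from Peterfreund et al. (2025), and rank constraints play this role in linear models (Silva et al., 2006). Yao et al. (2024) show that the variables common to *given* views are identifiable. Our distance between samples is a shortest-path analogue of alternating diffusion (Lederman & Talmon, 2018). The analysis of the refinement uses smoothing in the spirit of Nash and Moser (Moser, 1961), a projection argument of Efron–Stein type, and the matrix concentration method of Cohen et al. (2013).

## 2 Our Approach

### 2.1 Data setup

Let $\mathcal M_1,\dots,\mathcal M_n$ be compact connected Riemannian manifolds, possibly with boundary, of dimensions $d_j\ge1$. The latent samples $x_i=(x_i^{(1)},\dots,x_i^{(n)})$, $i=1,\dots,N$, are drawn independently from a law $P$ on $\mathcal M=\prod_j\mathcal M_j$. For $I\subseteq[n]$, let $x^I$ be the corresponding subvector, and set

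$$d(I)=\sum_{j\in I}d_j,\qquad \rho_I(x,x')=\max_{j\in I}\operatorname{dist}(x^{(j)},x'^{(j)}).$$

We observe $y_1,\dots,y_N\in\mathbb R^D$ with

$$|y_{i,a}-f_a(x_i)|\le\delta,\qquad a=1,\dots,D. \tag{1}$$

The function $f_a$ depends only on $x^{S_a}$, where $1\le d(S_a)\le s$. Every $j$ belongs to some support $S_a$, so $n\le sD$. The number $n$, the supports, the functions and $P$ are unknown. The perturbations may be chosen adversarially, so $\delta$ also covers weak dependence on variables outside $S_a$.

For $F\subseteq[D]$, write $f_F=(f_a)_{a\in F}$ and $S(F)=\bigcup_{a\in F}S_a$. On vectors, $|\cdot|$ is the maximum norm.

We fix positive integers $s,m,q$, an integer $\beta\ge2$ and a bound $B\ge2$, and put $T=2qm$. The algorithm knows these and $\delta$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $O(\cdot)$ depend only on $s,m,q,\beta,B$. For $N\ge3$ and a large constant $C_1$, define

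$$\tau=\frac{\log(ND)}N,\qquad h=C_1\tau^{1/(sT)}+\delta .$$

**Assumption 1 (Regularity).** Each $f_a$ is bounded by $B$ and is $B$-Lipschitz for $\rho_{S_a}$. For $0<\eta\le1$, each $\mathcal M_j$ has an $\eta$-net of at most $B\eta^{-d_j}$ points. If $d(I)\le sT$, every $\rho_I$-ball of radius $\eta$ has probability at least $\eta^{d(I)}/B$.

### 2.2 Views and their intersections

Features that outnumber the dimensions behind them must satisfy a relation. We call $F$ *matchable* if $|F'|\le d(S(F'))$ for every $F'\subseteq F$. The next assumption says that small feature sets have no relations other than those forced by this count.

**Assumption 2 (No accidental relations).** If $F$ is matchable and $1\le|F|\le T$, then $f_F(\mathcal M)\subseteq\mathbb R^F$ has volume at least $1/B$.

Let $\operatorname{rk}(F)$ be the largest size of a matchable subset of $F$.

**Definition 1.** A *view* is a set $V$ of between $1$ and $m$ features with $\operatorname{rk}(V\setminus\{a\})=\operatorname{rk}(V)$ for all $a\in V$. A *block* is a nonempty set $I=S(V_1)\cap\dots\cap S(V_q)$, where the $V_l$ are views, not necessarily distinct. The block is *resolved* if these views can be chosen so that

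$$\rho_I(x,x')\le B\,|f_{V_l}(x)-f_{V_l}(x')|\qquad\text{for all }x,x'\in\mathcal M,\ l=1,\dots,q. \tag{2}$$

Ranks can be read from the data by counting occupied grid cells. The rank of a union of views equals the total dimension of the variables behind it (Lemma 2). By inclusion–exclusion, any views $V_1,\dots,V_k$ therefore satisfy

$$d\Big(\bigcap_{l=1}^kS(V_l)\Big)=\sum_{\emptyset\ne L\subseteq[k]}(-1)^{|L|+1}\operatorname{rk}\Big(\bigcup_{l\in L}V_l\Big). \tag{3}$$

To measure distances within a block $I$, we move from one sample to another through each view in turn:

$$\Delta_I(i,i')=\max_{(V_1,\dots,V_q)}\ \min_{i=i_0,i_1,\dots,i_q=i'}\ \sum_{l=1}^q|y_{i_{l-1},V_l}-y_{i_l,V_l}| . \tag{4}$$

The maximum runs over all tuples of views with $\bigcap_lS(V_l)=I$. A variable that one view misses can be changed at no cost during that view's step. Taking the maximum removes the need to know which tuple satisfies Eq. 2.

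### 2.3 Refining the coordinates

Suppose now that the latent variables are scalar. Sorting the samples with the distances in Eq. 4 gives coordinates $z\in\mathbb R^{N\times n}$ of accuracy $O(h)$. These determine the supports and give rough estimates $J_{i,a}$ of $\nabla f_a(x_i)$. The accuracy $h$ is poor, because it requires the samples to fill unions of views.

To improve it, we fit all the features at once while allowing the coordinates to move. Set

$$\theta=h^{1/\beta},\qquad \varepsilon_t=\theta^th+\tau^{\beta/s}+\delta,\qquad \|w\|_N^2=\frac1N\sum_{i=1}^Nw_i^2 .$$

Let $\|g\|_\beta$ be the largest supremum norm of a partial derivative of $g$ of order $0,\dots,\beta$. Let $\mathcal G_a(R)$ be the finite-dimensional version of the ball $\|g\|_\beta\le R$ in the variables $S_a$ that is defined in Appendix B.

**Problem 1.** *Given $z$, $J$, a round $t$ and a radius $R$, find $z'\in\mathbb R^{N\times n}$ and $g_a\in\mathcal G_a(R)$ such that, with*

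$$r_{i,a}=y_{i,a}-g_a(z_i)-\langle J_{i,a},z_i'-z_i\rangle,$$

*the following hold for all $i,j,a$:*

$$\|z'^{(j)}-z^{(j)}\|_N\le R\varepsilon_t,\qquad \|r_{\cdot,a}\|_N\le R\varepsilon_{t+1},\qquad |z_i'-z_i|\le Rh,\qquad |r_{i,a}|\le Rh. \tag{5}$$

This is a convex feasibility problem. Our algorithm, given in Appendix A, solves it a constant number of times.

## 3 Analysis

All proofs are in Appendix C. We begin with manifold-valued variables. The condition $h\le c$ below holds when $N\ge C\log(2D)$ and $\delta$ is below a small constant.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $h\le c$. With probability at least $1-1/(ND)$, Steps 1–3 of Algorithm 1 find all views, the set $\{a:S_a\subseteq S(V)\}$ for each view $V$, and the distinct blocks with their dimensions. Moreover, for every resolved block $I$ and all $i,i'$,*

$$B^{-1}\rho_I(x_i,x_{i'})-C_2h\ \le\ \Delta_I(i,i')\ \le\ B\rho_I(x_i,x_{i'})+C_2h,\qquad C_2=2q(B+1).$$

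*These steps take time $(ND)^{O(1)}$.*

**Corollary 1.** *Suppose also that $m>s$ and that each support $S_a$ is shared by more than $d(S_a)$ features. Then the partition of the features by support is recovered exactly.*

For full recovery we need every variable to be isolated by views.

**Assumption 3 (Resolved scalar variables).**

- **(a)** Each $\mathcal M_j$ is $[0,1]$ and each $x^{(j)}$ is uniform. For $|I|\le sT$, the density of $x^I$ lies in $[1/B,B]$.
- **(b)** Each $f_a$ is $C^\beta$ with $\|f_a\|_\beta\le B$. For each $j\in S_a$, there are $x,x'$ differing only in coordinate $j$ with $|f_a(x)-f_a(x')|\ge1/B$.
- **(c)** Every singleton $\{j\}$ is a resolved block.

Uniform marginals fix the scale on which smoothness is measured. They do not impose independence. Below, $\|\cdot\|_2$ is the Lebesgue $L^2$ norm on the unit cube, and $\psi(x)=(\psi_j(x^{(j)}))_{j\le n}$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $h\le c$. With probability at least $1-1/(ND)$, Algorithm 1 finishes in time $(ND)^{O(1)}$ and returns $n$ and all supports $S_a$, up to relabeling the latent variables. It also returns coordinates $z$ and functions $g_a$ with $\|g_a\|_\beta\le C$ such that*

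$$\max_j\|z^{(j)}-\psi_j(x^{(j)})\|_N+\max_a\|g_a\circ\psi-f_a\|_2\ \le\ C\left[\Big(\frac{\log(ND)}N\Big)^{\beta/s}+\delta\right]$$

*for some $\psi_j:[0,1]\to\mathbb R$ with $\|\psi_j\|_\beta\le C$ and $|\psi_j'|\ge1/2$.*

The reason for the rate is as follows. In Problem 1, each view expresses the error of $z'^{(j)}$, to first order, through the errors of a few functions of $s$ variables. Different views must give nearly the same expression. Their only common variable is $x^{(j)}$, so the error is nearly a function of $x^{(j)}$ alone and can be absorbed into $\psi_j$. Comparing these expressions only requires the samples to fill $s$-dimensional cubes.

For independent variables, the output can also generate new data.

**Corollary 2.** *In Theorem 2, suppose that the latent variables are independent. Draw each $Z^{(j)}$ independently and uniformly from $z_1^{(j)},\dots,z_N^{(j)}$. With probability at least $1-1/(ND)$ over the data, there is a coupling of $Z$ with $x\sim P$ such that*

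$$\max_a\big(\mathbb E|g_a(Z)-f_a(x)|^2\big)^{1/2}\le C\big(\tau^{\min(1/2,\,\beta/s)}+\delta\big).$$

Finally, the rate in Theorem 2 is nearly optimal. The freedom to choose $\psi$ does not help.

**Theorem 3.** *Let $s,m\ge2$, $B\ge2s$ and $L\ge1$. There is $c_L>0$ such that the following holds for $N\ge1/c_L$ and $\delta\le c_L$. Consider any estimator whose outputs $g_a$ are $L$-Lipschitz on $\mathbb R^s$, even one that is given $x_1,\dots,x_N$. For some model with $n=s$ and $D=2s+1$ satisfying Assumptions 1–3, with probability at least $1/2$,*

$$\max_a\|g_a\circ\psi-f_a\|_2\ge c_L\,(N^{-\beta/s}+\delta)$$

*for every relabeling and every $\psi$ with $\|\psi_j\|_\beta\le L$.*

## 4 Examples

**Groups with a shared variable.** In the model of Peterfreund et al. (2025), group $k\le K$ has support $\{k,K+1\}$ and Gaussian loadings. At a fixed latent point, every matchable set has a Jacobian minor that is a nonzero polynomial in the loadings. So Assumption 2 holds almost surely, with a $B$ that depends on the loadings and may grow with $D$. If each group has more features than dimensions, Corollary 1 recovers the partition for any unknown $K$.

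**Overlapping groups.** Suppose that the variables are scalar and that every support $S$ is shared by more than $|S|$ and at most $m$ features, which embed $[0,1]^S$ with a $B$-Lipschitz inverse. Take $q=s$. Then Assumption 3(c) holds exactly when, for all $j\ne k$, some support contains $j$ but not $k$. Indeed, one can start from a group containing $j$ and remove each other variable with one more group. This is the intersection condition of Zheng et al. (2022). When it fails, $x^{(j)}$ can be reparametrized in a way that depends on $x^{(k)}$ without enlarging any support.

**No groups and no anchors.** Let $H$ be a simple graph on $[n]$, with one feature for each edge. Each edge may have its own unknown function.

**Proposition 1.** *Suppose that every vertex of $H$ is the only common vertex of two connected non-bipartite subgraphs, each with minimum degree at least two, more edges than vertices, and at most $m$ edges. Let $P$ satisfy Assumption 3(a) with bound $B_0$, for $s=q=2$, and let $\|f_a\|_\beta\le B_0$. Suppose that the first derivatives of each $f_a$ are within a small constant $c_m$ of those of $f_0(\xi,\xi')=\xi+\xi'+\xi^2\xi'^2$. Then Assumptions 1–3 hold with a $B$ that depends only on $m$ and $B_0$.*

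Using copies of $K_4$, we can take $m=6$ for complete graphs with $n\ge7$ and for large periodic square grids with diagonals. The error is then $O(\tau^{\beta/2}+\delta)$, however large $n$ is. Some nonlinearity is needed here: for $\xi+\xi'$, every four-cycle carries an accidental relation.

## 5 Discussion

Under Assumptions 1–3, not observing the latent variables or their supports costs only a logarithmic factor in the rate. The features need not split into groups.

The result has several limits. The constants are large, and the degree of the running time grows with $s$, $m$ and $q$. We make no claim of practical speed. A fixed $B$ excludes features that are nearly, but not exactly, redundant. Theorem 2 requires interval-valued variables and small perturbations. We leave open the optimal rate for manifold-valued variables, noise of constant size, and models in which every relation involves many features.

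## A The Algorithm

**Algorithm 1** Cover, intersect and refine

**Input:** $y_1,\dots,y_N$ and $s,m,q,\beta,B,\delta$.

1. **Views.** For each $F$ with $1\le|F|\le T$, divide $\mathbb R^F$ into cubes of side $(B+1)h$. Keep the cubes within distance $(B+1)h$ of some $y_{i,F}$. Declare $F$ matchable if their total volume is at least $1/B$. Compute the ranks, the views, and for each view $V$ the set $\{a:\operatorname{rk}(V\cup\{a\})=\operatorname{rk}(V)\}$.
2. **Blocks.** Use Eq. 3 to find the $q$-tuples of views with $d(I)>0$. Identify two tuples when $d(I)=d(I')=d(I\cap I')$.
3. **Distances.** Compute $\Delta_I$ for each block by Eq. 4.
4. **Coordinates.** Number the blocks of dimension one as $1,\dots,n$. For each $j$, join $i$ and $i'$ when $\Delta_{\{j\}}(i,i')\le(3B+C_2)h$. Find a vertex $o$ farthest from vertex $1$ in this graph. Sort the samples by graph distance from $o$, and let $z_i^{(j)}$ be the position of $i$ divided by $N$.
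5. **Supports.** For each $a$, take the smallest $S$ with $|S|\le s$ such that $|y_{i,a}-y_{i',a}|\le B|z_i^S-z_{i'}^S|+C_3h$ for all $i,i'$.
6. **Gradients.** For $j\in S_a$, let $\sigma=1$ if $z_i^{(j)}\le1/2$ and $\sigma=-1$ otherwise. Choose $i'$ minimizing $|(z_{i'}-z_i-\sigma\sqrt h\,e_j)^{S_a}|$, where $e_j$ is the $j$th unit vector. Set $J_{i,a}^{(j)}=\sigma(y_{i',a}-y_{i,a})/\sqrt h$. Entries outside $S_a$ are zero.
7. **Refinement.** For $t=0,\dots,\beta^2T-1$, solve Problem 1 with radius $R_t$ and set $z\leftarrow z'$.

**Return** $n$, the supports, $z$, and the functions $g_a$ from the last round.

The constants $C_3$ and $R_t$ are fixed in Lemmas 3 and 6.

## B Algorithmic details

Let $M=\lceil\tau^{-1/s}\rceil$. Consider real trigonometric polynomials in the variables $S_a$, with period $4$ and degree at most $2M$ in each variable. The class $\mathcal G_a(R)$ consists of those whose derivatives of orders $0,\dots,\beta$ are bounded by $R$ on the grid of spacing $1/(4sM)$. These constraints are linear in the coefficients. The class has two standard properties (DeVore & Lorentz, 1993).

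**(G1)** Every $g\in\mathcal G_a(R)$ has $\|g\|_\beta\le2R$. This follows from Bernstein's inequality $\|\partial_jg\|_\infty\le\pi M\|g\|_\infty$.

**(G2)** If $\|u\|_\beta\le K$ on $\mathbb R^{S_a}$, then some $g\in\mathcal G_a(CK)$ satisfies $|g-u|\le CK\tau^{\beta/s}$ on $[-\frac12,\frac32]^{S_a}$. To obtain it, multiply $u$ by a fixed cutoff, periodize, and take the de la Vallée Poussin mean in each variable. This mean is bounded in the supremum norm and commutes with derivatives. Jackson's theorem gives the error bound.

**Computational complexity.** Steps 1 and 2 examine $O(D^T)$ sets and pairs of tuples. Step 3 takes $O(N^3)$ operations per tuple. Steps 4–6 are graph searches and enumerations of at most $(n+1)^s$ sets per feature.

Problem 1 has polynomially many variables and polynomially many linear or Euclidean-norm constraints. Its feasible set lies in a ball of radius $(ND)^C$. By Lemma 6 it remains feasible with $R/2$ in place of $R$, and every tolerance is at least $N^{-\beta}$. The feasible set therefore contains a ball of radius $(ND)^{-C}$, and the ellipsoid method finds a feasible point in polynomial time.

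## C Proofs

*Proofs overview.*

1. **Lemmas 1 and 2** show that the samples fill small sets of coordinates and that ranks count latent dimensions. They give Theorem 1 and Corollary 1.
2. **Lemma 3** analyzes the initial coordinates, supports and gradients.
3. **Lemma 4** constructs a smooth approximate inverse for each resolving view.
4. **Lemma 5** compares empirical and population norms at the $s$-dimensional rate.
5. **Lemma 6** is the main step. It shows that each round gains a factor $\theta$, and gives Theorem 2 and Corollary 2.
6. The last two subsections prove Theorem 3 and Proposition 1.

Throughout, $h$ is sufficiently small. Note that $\delta\le h$ and $\tau^{1/2}\le h$.

### C.1 Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *With probability at least $1-1/(2ND)$, the samples are $h$-dense for $\rho_I$ whenever $d(I)\le sT$. Under Assumption 3(a), on the same event, the empirical distribution function of each $x^{(j)}$ is uniformly within $C\tau^{1/2}$ of the true one.*

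*Proof.* There are at most $(sD+1)^{sT}$ such sets $I$. Each has an $h/2$-net of size at most $(2B/h)^{sT}\lesssim N$. A ball of radius $h/2$ contains no sample with probability at most

$$\exp\big(-N(h/2)^{sT}/B\big)\le(ND)^{-(C_1/2)^{sT}/B}.$$

For large $C_1$, a union bound gives failure probability at most $1/(4ND)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, an empirical distribution function deviates by more than $\eta$ with probability at most $2e^{-2N\eta^2}$. Take $\eta=C\tau^{1/2}$ and a union bound over $j$. □

**Lemma 2.** *If $F$ is a union of views, then $\operatorname{rk}(F)=d(S(F))$. If $V$ is a view, then $S_a\subseteq S(V)$ exactly when $\operatorname{rk}(V\cup\{a\})=\operatorname{rk}(V)$.*

*Proof.* Give variable $j$ a set of $d_j$ slots, and join feature $a$ to all slots of the variables in $S_a$. By Hall's theorem, $\operatorname{rk}(F)$ is the size of a maximum matching of $F$ into slots. This function is submodular (Edmonds & Fulkerson, 1965), and Ore's formula (Ore, 1955) states that

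$$\operatorname{rk}(F)=\min_{F'\subseteq F}\big(|F\setminus F'|+d(S(F'))\big).$$

Let $F$ be a union of views. Each $a\in F$ lies in a view $V\subseteq F$, so

$$\operatorname{rk}(F)-\operatorname{rk}(F\setminus\{a\})\le\operatorname{rk}(V)-\operatorname{rk}(V\setminus\{a\})=0 .$$

If a minimizer $F'$ omitted $a$, Ore's formula would give $\operatorname{rk}(F\setminus\{a\})\le\operatorname{rk}(F)-1$. Hence $F'=F$, which proves the first claim.

If $S_a\subseteq S(V)$, then $\operatorname{rk}(V\cup\{a\})\le d(S(V))=\operatorname{rk}(V)$. Otherwise $a$ can be matched to a slot outside $S(V)$, and the rank increases. □

*Proof of Theorem 1.* We work on the event of Lemma 1. Let $|F|\le T$. Every point of $f_F(\mathcal M)$ is within $Bh+\delta$ of some $y_{i,F}$, so the cubes kept in Step 1 cover $f_F(\mathcal M)$. If $F$ is matchable, their volume is at least $1/B$.

Otherwise, some $F'\subseteq F$ has $d(S(F'))\le|F'|-1$. Then $f_{F'}(\mathcal M)$ is covered by $O(h^{1-|F'|})$ balls of radius $Bh$. The kept cubes lie within $O(h)$ of the bounded set $f_F(\mathcal M)$, so their volume is $O(h)<1/B$. Thus all ranks of sets of size at most $T$ are correct. By Lemma 2 and Eq. 3 with $k\le2q$, Steps 1 and 2 are correct.

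Fix a tuple of views with intersection $I$, and let $U=\bigcup_lS(V_l)$. Pass from $x_i^U$ to $x_{i'}^U$ in $q$ steps. Change the coordinates in $I$ at step $1$, and change each $j\in U\setminus I$ at one step $l$ with $j\notin S(V_l)$. Step $l$ has $\rho_{S(V_l)}$-length $\rho_I(x_i,x_{i'})$ if $l=1$, and zero otherwise. Replace each intermediate point by a sample within distance $h$. The sum in Eq. 4 is then at most $B\rho_I(x_i,x_{i'})+2q(Bh+\delta)$. This holds for every tuple and gives the upper bound.

For a tuple satisfying Eq. 2, the triangle inequality shows that every sum in Eq. 4 is at least $\rho_I(x_i,x_{i'})/B-2q\delta$. This gives the lower bound. The running time is bounded in Appendix B. □

*Proof of Corollary 1.* Any $d(S_a)+1$ features with support $S_a$ form a view $V$ with $S(V)=S_a$. So two features have equal supports exactly when they belong to the same sets $\{a:S_a\subseteq S(V)\}$. □

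### C.2 Proofs of Theorem 2 and Corollary 2

We use two classical facts. First, a $C^\beta$ function on a unit cube extends to the whole space, with both $\|\cdot\|_\infty$ and $\|\cdot\|_\beta$ growing by at most a constant factor. We extend each $f_a$ in this way. Second, on a cube or the whole space, the Landau–Kolmogorov inequality states that $\|D^ku\|_\infty\lesssim\|u\|_\infty^{1-k/\beta}\|u\|_\beta^{k/\beta}$. Since $h=\theta^\beta$,

$$\|u\|_\infty\lesssim h\ \text{ and }\ \|u\|_\beta\lesssim1\quad\Longrightarrow\quad\|D^ku\|_\infty\lesssim\theta^{\beta-k}\quad(0\le k\le\beta). \tag{6}$$

We also have $\sqrt h\le\theta$ and $\theta\varepsilon_t\le\varepsilon_{t+1}\le\varepsilon_t\le2h$. For a function $w$, the norm $\|w\|_N$ refers to the values $w(x_i)$.

**Lemma 3.** *On the event of Lemma 1, after replacing some $x^{(j)}$ by $1-x^{(j)}$, Step 4 gives $|z_i-x_i|\lesssim h$ for all $i$. For large $C_3$, Step 5 returns the true supports, and Step 6 gives $|J_{i,a}-\nabla f_a(x_i)|\lesssim\theta$.*

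*Proof.* Fix $j$ and write $p_i=x_i^{(j)}$. By Theorem 1, there is a constant $A\ge3$ such that samples with $|p_i-p_{i'}|\le3h$ are adjacent, and adjacent samples have $|p_i-p_{i'}|\le Ah$. Every closed subinterval of length $2h$ contains a sample. The graph distance $\gamma$ therefore satisfies

$$|p_i-p_{i'}|/(Ah)\le\gamma(i,i')\le|p_i-p_{i'}|/h+1 .$$

Suppose that $p_i$ lies between $p_b$ and $p_{i'}$. A shortest path from $b$ to $i'$ contains a vertex $k$ with $|p_k-p_i|\le Ah$. Hence

$$\gamma(b,i')-\gamma(b,i)\ge\gamma(k,i')-\gamma(k,i)\ge\frac{|p_{i'}-p_i|}{Ah}-A-2. \tag{7}$$

This is positive when $|p_{i'}-p_i|>A'h$, where $A'=A(A+2)$. Taking $b=1$ shows that $p_o$ is within $(A'+1)h$ of an endpoint. After a reflection, that endpoint is $0$.

Let $p_{i'}-p_i>A''h$, where $A''=A(A'+2)+A'+1$. If $p_i\ge p_o$, Eq. 7 gives $\gamma(o,i)<\gamma(o,i')$. If $p_i<p_o$, then $\gamma(o,i)\le A'+2<\gamma(o,i')$. So the sorting is correct for all pairs more than $A''h$ apart. The second part of Lemma 1 now gives $|z_i^{(j)}-p_i|\lesssim h$.

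It follows that $S_a$ passes the test of Step 5 for large $C_3$. Suppose that $S$ omits some $j\in S_a$. Take the pair $x,x'$ from Assumption 3(b), and choose samples within $h$ of them on $S\cup S_a$. For these samples the left side of the test is at least $1/B-O(h)$ and the right side is $O(h)$. So $S$ fails.

In Step 6, density gives $x_{i'}-x_i=\sigma\sqrt h\,e_j+O(h)$ on $S_a$. By Taylor's formula, $y_{i',a}-y_{i,a}=\sigma\sqrt h\,\partial_jf_a(x_i)+O(h)$, which proves the last claim. □

For each $j$, fix views $V_{j,1},\dots,V_{j,q}$ that resolve $\{j\}$. They are used only in the analysis.

**Lemma 4.** *For $a\in V_{j,l}$ there are deterministic smooth functions $\Lambda_{j,l,a}$ of $x^{S(V_{j,l})}$ such that, on the unit cube,*

$$|\Lambda_{j,l,a}|\le B,\qquad\|D^k\Lambda_{j,l,a}\|_\infty\lesssim\theta^{-k}\ \ (k\le\beta),\qquad\sum_{a\in V_{j,l}}\Lambda_{j,l,a}\nabla f_a=e_j+O(\theta).$$

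*The error vector is supported on $S(V_{j,l})$.*

*Proof.* Write $V=V_{j,l}$. Differentiating Eq. 2 at an interior point $x$ in a direction $\xi$ gives $|\xi_j|\le B\max_{a\in V}|\langle\nabla f_a(x),\xi\rangle|$. By the Hahn–Banach theorem, there is $\lambda(x)\in\mathbb R^V$ with $\sum_a|\lambda_a(x)|\le B$ and $\sum_a\lambda_a(x)\nabla f_a(x)=e_j$.

Take a nonnegative smooth partition of unity $\{\chi_Q\}$ on $[0,1]^{S(V)}$ with bounded overlap, supports of diameter $O(\theta)$, and $\|D^k\chi_Q\|_\infty\lesssim\theta^{-k}$. Choose an interior point $x_Q$ in each support, and set $\Lambda_{j,l,a}=\sum_Q\lambda_a(x_Q)\chi_Q$. The first two bounds are immediate. The third holds because $\nabla f_a$ is Lipschitz. □

A *list* consists of at most $2m$ pairs $(\Lambda_k,I_k)$, with $|I_k|\le s$ and deterministic functions $|\Lambda_k|\le B$, involving at most $sT$ variables in total. We use the following $O(D)$ lists:

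- the single pair $(1,S_a)$, for each $a$;
- the single pair $(1,\{j\})$, for each $j$;
- for each $j$ and $l$, the pairs $(\Lambda_{j,1,a},S_a)_{a\in V_{j,1}}$ together with $(\Lambda_{j,l,a},S_a)_{a\in V_{j,l}}$.

**Lemma 5.** *Fix $\zeta\in(0,\frac12]$ and let $\tau$ be small enough in terms of $\zeta$. With probability at least $1-1/(2ND)$, the following holds for each of these lists and all $C^\beta$ functions $u_k$ of $x^{I_k}$. The function $w=\sum_k\Lambda_ku_k$ satisfies*

$$\|w\|_N\le\sqrt B\,\|w\|_2+\zeta\max_k\|u_k\|_2+C_\zeta\tau^{\beta/s}\max_k\|u_k\|_\beta,$$

*and the same inequality holds with $\|w\|_N$ and $\|w\|_2$ interchanged.*

*Proof.* Let $\nu=\lfloor(\kappa/\tau)^{1/s}\rfloor$ for a small constant $\kappa$. Divide each $[0,1]^{I_k}$ into cubes of side $1/\nu$. Let $\pi u_k$ be the $L^2$ projection of $u_k$ onto piecewise polynomials of degree below $\beta$. Then $\|u_k-\pi u_k\|_\infty\lesssim\nu^{-\beta}\|u_k\|_\beta$.

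Take the orthonormal bases of rescaled Legendre polynomials for these spaces. Multiply the $k$th basis by $\Lambda_k$, and stack the results into a vector $\Phi(x)$ of length $p\lesssim\nu^s\le N$. Then $\Phi^\top\Phi\lesssim\nu^s$. The density bound shows that $\Sigma=\mathbb E\,\Phi\Phi^\top$ has operator norm $O(1)$.

We apply the matrix Bernstein inequality (Tropp, 2012). Suppose that $N$ independent centered symmetric $p\times p$ matrices satisfy $\|X\|\le K$ and $\|\mathbb EX^2\|\le K$. Then their mean has norm above $\eta\le1$ with probability at most $2p\exp(-3N\eta^2/(8K))$. For $X=\Phi\Phi^\top-\Sigma$ we have $K\lesssim\kappa/\tau$. So the empirical matrix $\widehat\Sigma$ satisfies $\|\widehat\Sigma-\Sigma\|\le\eta$, except with probability $2p(ND)^{-c\eta^2/\kappa}$.

Take $\eta=\zeta^2/(2mB)$, and take $\kappa$ small enough for a union bound over the lists. The function $\bar w=\sum_k\Lambda_k\pi u_k$ has a coefficient vector of squared length at most $2m\max_k\|u_k\|_2^2$. Therefore

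$$\big|\,\|\bar w\|_N-\|\bar w\|_{L^2(P)}\big|\le\zeta B^{-1/2}\max_k\|u_k\|_2 .$$

It remains to add the approximation error, and to note that $\|w\|_{L^2(P)}$ and $\|w\|_2$ agree within a factor $\sqrt B$. □

From now on we work on the events of Lemmas 1 and 5, with $\zeta$ as chosen at the end of the next proof. The reflections in Lemma 3 preserve these events and the assumptions, and only change the signs of some $\Lambda_{j,l,a}$. We may therefore ignore them.

We say that $z$ is *$(t,A)$-accurate* if there are $C^\beta$ functions $\psi_j:\mathbb R\to\mathbb R$ such that, for all $i$ and $j$,

$$\|\psi_j-\mathrm{id}\|_\infty\le Ah,\quad\|\psi_j-\mathrm{id}\|_\beta\le A,\quad|z_i-x_i|\le Ah,\quad\|z^{(j)}-\psi_j(x^{(j)})\|_N\le A\varepsilon_t .$$

By Eq. 6, $\psi_j'=1+O(A\theta)$. So for small $h$, each $\psi_j$ is a diffeomorphism whose inverse has bounded derivatives of orders $1,\dots,\beta$.

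**Lemma 6.** *For every $A$ there are $R$ and $\tilde A$ with the following property, once $h$ is small enough in terms of $A$. If $z$ is $(t,A)$-accurate, then Problem 1 is feasible with radius $R/2$. For every solution $(z',g)$ with radius $R$, the array $z'$ is $(t+1,\tilde A)$-accurate, with maps $\tilde\psi$ that also satisfy $\max_a\|g_a\circ\tilde\psi-f_a\|_2\le\tilde A\varepsilon_{t+1}$.*

*Proof.* Implicit constants may now depend on $A$ and $\zeta$, and after Step 1 also on $R$.

*Step 1: feasibility.* Take $z_i'=\psi(x_i)$, and let $g_a$ be the approximation of $\bar g_a=f_a\circ\psi^{-1}$ given by (G2). We have $\bar g_a(z_i')=f_a(x_i)$. On the segment from $z_i$ to $z_i'$,

$$\nabla\bar g_a=\nabla f_a(x_i)+O(\theta)=J_{i,a}+O(\theta).$$

Hence $|r_{i,a}|\lesssim\delta+\tau^{\beta/s}+\theta|(z_i'-z_i)^{S_a}|$. All constraints therefore hold with radius $R/2$, for $R$ large in terms of $A$.

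*Step 2: linearization.* Now let $(z',g)$ be any solution with radius $R$. Define

$$u_a=g_a\circ\psi-f_a\ \text{ on }[0,1]^{S_a},\qquad v_i=z_i'-\psi(x_i).$$

By (G1), $\|u_a\|_\beta\lesssim1$. The last two constraints in Eq. 5 give $|u_a(x_i)|\lesssim h$. Since the samples are $h$-dense, $\|u_a\|_\infty\lesssim h$. Eq. 6 gives

$$\|D^ku_a\|_\infty\lesssim\theta^{\beta-k}. \tag{8}$$

In particular $\nabla u_a=O(\theta)$. Since $\psi_j'=1+O(\theta)$ and $\nabla g_a$ is Lipschitz,

$$\nabla g_a(\xi)=\nabla f_a(x)+O(\theta)\qquad\text{for }x\in[0,1]^n,\ |\xi-x|\lesssim h. \tag{9}$$

The residual can be written as

$$r_{i,a}=[y_{i,a}-f_a(x_i)]-u_a(x_i)-[g_a(z_i)-g_a(\psi(x_i))]-\langle J_{i,a},z_i'-z_i\rangle .$$

Apply Eq. 9 to the third term and Lemma 3 to the fourth. Each creates an error of empirical norm $O(\theta\varepsilon_t)$. Thus

$$\|u_a+\langle\nabla f_a,v\rangle\|_N\lesssim\varepsilon_{t+1}. \tag{10}$$

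Since $\|v^{(j)}\|_N\lesssim\varepsilon_t$, we get $\|u_a\|_N\lesssim\varepsilon_t$. Lemma 5 with $\zeta\le\frac12$ then gives $\|u_a\|_2\lesssim\varepsilon_t$.

*Step 3: the new parametrization.* Define

$$w_{j,l}=-\sum_{a\in V_{j,l}}\Lambda_{j,l,a}u_a ,$$

which is a function of $x^{S(V_{j,l})}$. Multiplying the expression in Eq. 10 by $\Lambda_{j,l,a}$, summing over $a$, and using Lemma 4 gives

$$\|v^{(j)}-w_{j,l}\|_N\lesssim\varepsilon_{t+1}. \tag{11}$$

By the Leibniz rule, Lemma 4 and Eq. 8, we have $\|D^kw_{j,l}\|_\infty\lesssim\theta^{\beta-k}$ for $k\le\beta$. So no derivative has been lost.

Let $\varphi_j(x^{(j)})$ be the Lebesgue average of $w_{j,1}$ over all other coordinates. Then $\|\varphi_j\|_\infty\lesssim h$, $\|\varphi_j\|_\beta\lesssim1$ and $\|\varphi_j\|_2\lesssim\varepsilon_t$. Lemma 5 gives $\|\varphi_j\|_N\lesssim\varepsilon_t$. Extend $\varphi_j$ to $\mathbb R$ and set

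$$\tilde\psi_j=\psi_j+\varphi_j,\qquad\tilde u_a=g_a\circ\tilde\psi-f_a,\qquad\tilde w_{j,l}=-\sum_{a\in V_{j,l}}\Lambda_{j,l,a}\tilde u_a .$$

Then $\|\tilde u_a\|_\beta\lesssim1$. By Eq. 9 and Lemma 4, pointwise on the cube,

$$\tilde u_a=u_a+\langle\nabla f_a,\varphi\rangle+O(\theta|\varphi^{S_a}|),\qquad\tilde w_{j,l}=w_{j,l}-\varphi_j+O(\theta|\varphi^{S(V_{j,l})}|). \tag{12}$$

Both remainders are $O(\varepsilon_{t+1})$ in $\|\cdot\|_N$ and in $\|\cdot\|_2$.

*Step 4: a self-bounding estimate.* Let $E=\max_a\|\tilde u_a\|_2$. Call a quantity *controlled* if it is at most $O(\varepsilon_{t+1})+C_0\zeta E$, where $C_0$ depends only on $s$, $q$ and $B$. The value of $C_0$ increases a bounded number of times below.

By Eqs. 11 and 12, $\|\tilde w_{j,l}-\tilde w_{j,1}\|_N\lesssim\varepsilon_{t+1}$. Lemma 5, applied to the functions $\pm\tilde u_a$, shows that $\|\tilde w_{j,l}-\tilde w_{j,1}\|_2$ is controlled. By Eq. 12, so is $\|w_{j,l}-w_{j,1}\|_2$.

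Let $\Pi_l$ denote Lebesgue averaging over the coordinates outside $S(V_{j,l})$. It is an orthogonal projection that fixes $w_{j,l}$. The sets $S(V_{j,l})$ intersect in $\{j\}$, so $\Pi_1\cdots\Pi_qw_{j,1}=\varphi_j$. Telescoping gives

$$\|w_{j,1}-\varphi_j\|_2\le\sum_l\|w_{j,1}-\Pi_lw_{j,1}\|_2\le\sum_l\|w_{j,1}-w_{j,l}\|_2 .$$

So $\|\tilde w_{j,1}\|_2$ is controlled by Eq. 12, and $\|\tilde w_{j,1}\|_N$ is controlled by Lemma 5. By Eqs. 11 and 12,

$$\|v^{(j)}-\varphi_j\|_N\ \text{ is controlled for every }j. \tag{13}$$

Next, Eqs. 10 and 12 give

$$\|\tilde u_a\|_N\le O(\varepsilon_{t+1})+B\sum_{j\in S_a}\|v^{(j)}-\varphi_j\|_N .$$

So $\|\tilde u_a\|_N$ is controlled, and by Lemma 5 so is $\|\tilde u_a\|_2$. Maximizing over $a$ yields

$$E\le O(\varepsilon_{t+1})+C_0\zeta E .$$

The constant $C_0\ge1$ does not depend on $\zeta$, $A$ or $R$, so we may fix $\zeta=1/(2C_0)$ in advance. Then $E\lesssim\varepsilon_{t+1}$. Eq. 13 now gives

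$$\|z'^{(j)}-\tilde\psi_j(x^{(j)})\|_N=\|v^{(j)}-\varphi_j\|_N\lesssim\varepsilon_{t+1}.$$

The other accuracy conditions follow from the bounds on $\varphi_j$ and from $|z_i'-z_i|\le Rh$. □

*Proof of Theorem 2.* By Theorem 1 and Assumption 3(c), the blocks of dimension one are exactly the $n$ singletons. By Lemma 3, the supports are correct and the initial $z$ is $(0,A_0)$-accurate, with $\psi=\mathrm{id}$ and a constant $A_0$.

Apply Lemma 6 a total of $t_*=\beta^2T$ times. This defines the radii $R_t$. Since $t_*$ is fixed, all constants and the required smallness of $h$ depend only on $s,m,q,\beta,B$. Finally,

$$\theta^{t_*}h\le h^{\beta T}\lesssim\tau^{\beta/s}+\delta ,$$

so $\varepsilon_{t_*}\lesssim\tau^{\beta/s}+\delta$. The running time is bounded in Appendix B. □

*Proof of Corollary 2.* Draw $x\sim P$. Let $i_j$ index the $\lceil Nx^{(j)}\rceil$th smallest of $x_1^{(j)},\dots,x_N^{(j)}$, and set $Z^{(j)}=z_{i_j}^{(j)}$. The indices $i_j$ are independent and uniform. Lemma 1 gives $|x_{i_j}^{(j)}-x^{(j)}|\lesssim\tau^{1/2}$. Hence

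$$\big(\mathbb E|Z^{(j)}-\psi_j(x^{(j)})|^2\big)^{1/2}\lesssim\|z^{(j)}-\psi_j(x^{(j)})\|_N+\tau^{1/2}.$$

Each $g_a$ is Lipschitz and has at most $s$ arguments, so Theorem 2 completes the proof. □

### C.3 Proof of Theorem 3

Here constants may also depend on $L$. Let $x$ be uniform on $[0,1]^s$. For each $j$, let two features equal $x^{(j)}$. Divide the cube into $p=k^s$ subcubes $Q$ with lower corners $x_Q$, and fix a nonzero smooth $\chi$ supported in $(0,1)^s$. The last feature is

$$f_\sigma(x)=\frac1s\sum_jx^{(j)}+k^{-\beta}\sum_Q\sigma_Q\,\chi(k(x-x_Q)),\qquad\sigma\in\{\pm1\}^p .$$

Scale $\chi$ so that $\|\chi\|_\beta\le1/(2s)$. Then $\partial_jf_\sigma\in[\frac1{2s},\frac3{2s}]$.

Each pair of copies is a view that resolves its variable. A matchable set contains at most one copy of each variable. If it also contains $f_\sigma$, it leaves some variable free, so its image has volume at least $1/(2s)$. The other parts of Assumptions 1–3 are immediate for $B\ge2s$.

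If $\delta\le N^{-\beta/s}$, take $k=\lceil(2N)^{1/s}\rceil$ and no perturbation. Otherwise, take $k=\lceil\delta^{-1/\beta}\rceil$ and let the perturbation erase the bumps. In both cases $k^{-\beta}\gtrsim N^{-\beta/s}+\delta$. Draw $\sigma$ uniformly. Given the data and the latent samples, at least $p/2$ signs remain independent and uniform.

Let $\eta=\|\chi\|_2k^{-\beta}/3$. We have

$$\|f_\sigma-f_{\sigma'}\|_2^2=36\eta^2\,\operatorname{Ham}(\sigma,\sigma')/p .$$

So the sign patterns for which $f_\sigma$ is within $\eta$ of a given function lie in a Hamming ball of radius $p/9$. By Hoeffding's inequality, such a ball has conditional probability at most $e^{-p/16}$.

A $C^\beta$ ball on $[0,1]$ has a uniform $\epsilon$-net of size $\exp(O(\epsilon^{-1/\beta}))$ (Kolmogorov & Tikhomirov, 1959). The output $g$ for the last feature is $L$-Lipschitz. Hence the functions $g\circ\psi$, over all relabelings and admissible $\psi$, have an $\eta/2$-net of size at most $s!\,e^{Ck}$. The probability that one of them is within $\eta/2$ of $f_\sigma$ is at most $s!\,e^{Ck-k^s/16}$. Since $s\ge2$, this is below $1/2$ for large $k$. Some fixed $\sigma$ therefore satisfies the claim. □

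### C.4 Proof of Proposition 1

We may take $c_m\le1/2$. Then both partial derivatives of each $f_a$ lie in $[\frac12,4]$. Assumptions 1, 3(a) and 3(b) follow directly. The rank of an edge set is its number of vertices minus its number of tree components.

*Assumption 3(c).* Let $V$ be one of the given subgraphs. Deleting a non-bridge leaves a connected graph with a cycle. Deleting a bridge leaves two components, each with an edge and at most one leaf, so neither is a tree. Hence $V$ is a view.

Let $\xi=x-x'$ and $\eta=|f_V(x)-f_V(x')|$. By the mean value theorem, each edge $\{j,k\}$ of $V$ satisfies $|\alpha\xi_j+\alpha'\xi_k|\le\eta$ for some $\alpha,\alpha'\in[\frac12,4]$. An odd cycle has an edge with $\xi_j\xi_k\ge0$, and on this edge $|\xi_j|,|\xi_k|\le2\eta$. Along any edge, $|\xi_k|\le2\eta+8|\xi_j|$. Since $V$ is connected and has at most $m$ edges, Eq. 2 follows.

*Assumption 2.* Let $F$ be matchable with $|F|\le T$. Each component of $F$ has at most one cycle. Delete one vertex from each tree component, and take the square Jacobian minor in the remaining variables. Expanding along leaves writes it, up to sign, as a product of partial derivatives and one determinant for each cycle. With its edges oriented consistently, a cycle has determinant $\prod\partial_1f_a\pm\prod\partial_2f_a$.

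On each cycle, set two adjacent variables to $1$ and $1/2$, and set all other variables to $0$. For $f_0$, both derivatives equal $1$ on any edge with a zero endpoint, and they equal $3/2$ and $2$ on the remaining edges. The minor therefore has absolute value at least $2^{-T}$. For small $c_m$, the minor for the $f_a$ is at least $2^{-T-1}$ in absolute value.

The second derivatives are bounded by $B_0$. So on a subcube of the chosen variables at this point, with side depending only on $m$ and $B_0$, the map $f_F$ is injective and its Jacobian determinant is at least $2^{-T-2}$ in absolute value. This bounds the volume of its image from below. □
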